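\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\ldim}[1]{\mathrm{Ldim}(#1)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Private learners find interior points:\\
a short proof of the $\log^*$ lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon, Livni, Malliaris and Moran proved that learning thresholds over $n$ points with approximate differential privacy takes $\Omega(\log^* n)$ examples, even if the learner is improper. We give a short, self-contained proof that uses no Ramsey theory; its only outside tool is Chebyshev's inequality. The same argument gives their $\Omega(\log^* d)$ bound for classes of Littlestone dimension $d$ directly, without Shelah's theorem.
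\end{abstract}

\section{Introduction}

A private learner \citep{KLNRS} must produce an accurate hypothesis whose distribution depends only weakly on each training example, in the sense of differential privacy \citep{DMNS}. This requirement can turn an easy problem into an impossible one. A constant number of examples suffices to learn {\it thresholds} on the real line without privacy, whereas with privacy no finite number does. This paper looks for the simplest answer to the question
\begin{center}
``Why can no private algorithm learn thresholds?''
\end{center}

For {\it proper} learners, which must output a threshold, a simple answer was given by \citet{BNSV}. Such a learner solves the {\it interior point problem}: given a list of numbers, output a number between the smallest and the largest. A short induction shows that solving this problem privately over $n$ points takes $\Omega(\log^* n)$ inputs. An {\it improper} learner may output an arbitrary function, from which there is no evident way to read off a point. This case was settled by \citet{ALMM}, whose $\Omega(\log^* n)$ bound is now known to be nearly tight \citep{CLNSS}.

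All earlier proofs of the improper bound that we know of handle the arbitrary output by Ramsey theory. \citet{ALMM} convert the learner into an empirical learner and apply the hypergraph Ramsey bound of \citet{ER} to make its predictions depend only on the order of the points. They then locate a jump in the prediction probabilities, and rule it out using composition, concentration and binary search. \citet{DS} keep the Ramsey step and the jump, and replace the last part by the discrete Hilbert inequality; this also extends the bound to $\delta\le c/m$, where $m$ is the sample size. \citet{FHMST} develop a Ramsey theorem for trees, and follow it by a reduction from the interior point problem.

We show that the Ramsey step is unnecessary. Every private learner for thresholds, used as a black box, solves the interior point problem on a smaller domain. The improper bound then follows from the same induction as the proper one.

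\subsection{Littlestone trees vs.\ interior points}

The outline of our reduction is due to \citet{FHMST}, whose work is the closest to ours. They treat the input numbers as depths along a random branch of a Littlestone tree, train the learner on the examples at those depths, and output the deepest long stretch of the branch on which the hypothesis is accurate. The difficulty is to show that such a stretch exists, since the learner promises nothing about the examples between the chosen depths. This is what their Ramsey theorem is for.

Our contribution is to let each input number stand for an entire {\it block} of the branch, and to spread the training distribution over these blocks. The existence of an accurate stretch is then just the PAC guarantee. The blocks can be as long as we like, because the sample size of a PAC learner does not depend on the distribution.

The remaining ingredients are known, and we prove each of them here. Lemma~\ref{lem:ip} is the induction of \citet[Lemma~3.3]{BNSV}, with a base case adjusted to allow large~$\eps$. Feeding a PAC learner by resampling a database also appears in that paper (Lemma~5.9). Three steps in our analysis (averaging over a mixture, excluding accidental accuracy by Chebyshev's inequality, and averaging group privacy over a binomial count) are also used by \citet{ST}, in a lower bound for a specially constructed class of VC dimension two.

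\paragraph{Organization}
Section~\ref{sec:results} states the results and Section~\ref{sec:pre} fixes the definitions. The proof for thresholds is in Section~\ref{sec:thresholds}, and Section~\ref{sec:general} treats general classes.

\section{Main Results}\label{sec:results}

We prove the main theorem of \citet{ALMM} in the following form.

\begin{theorem}[Lower bound for thresholds]\label{thm:main}
Suppose that thresholds over a set $X\subseteq\R$ of $n$ points have a $(\frac14,\frac14)$-accurate learner, proper or not, that uses $m$ examples and is $(1,\delta)$-differentially private with $\delta\le\frac{1}{24m}$. Then
\[ m\ge\Omega(\log^* n). \]
If $X$ is infinite, then there is no such learner for any $m$.
\end{theorem}

The original statement assumes $(\frac1{16},\frac1{16})$-accuracy, $\eps=0.1$ and $\delta=O(\frac{1}{m^2\log m})$, with the constant set to $10^{-3}$ in its proof. Each of these assumptions is stronger than ours. A range $\delta\le c/m$ was obtained earlier by \citet{DS}. It is optimal up to the constant, since running a non-private learner on $O(1)$ randomly chosen examples is $(0,O(1/m))$-private.

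The proof uses only one property of thresholds, that they shatter a deep tree. It therefore also gives the second result of \citet{ALMM}.

\begin{theorem}[Lower bound for general classes]\label{thm:ldim}
Suppose that a class $\cH$ has a $(\frac14,\frac14)$-accurate learner that uses $m$ examples and is $(1,\delta)$-differentially private with $\delta\le\frac{1}{24m}$. Then $d=\ldim{\cH}$ is finite, and
\[ m\ge\Omega(\log^* d). \]
\end{theorem}

\section{Preliminaries}\label{sec:pre}

\subsection{PAC learning}

Let $\cH\subseteq\{\pm1\}^X$. For $h:X\to\{\pm1\}$ and a distribution $D$ over {\it examples} $(x,y)\in X\times\{\pm1\}$, write $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. For a finite sequence $S$ of examples, $L_S(h)$ is the fraction of them on which $h$ errs. We call $D$ {\it realizable} if some member of $\cH$ has loss zero on it. A randomized algorithm $A$ that maps $m\ge1$ examples to a function $X\to\{\pm1\}$ is an {\it $(\alpha,\beta)$-accurate learner} for $\cH$ if
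\[ \Pr_{S\sim D^m,\ h\sim A(S)}\bigl[L_D(h)\le\alpha\bigr]\ge1-\beta
\qquad\text{for every realizable } D. \]

\paragraph{Littlestone Dimension}
Consider a complete binary tree of depth $d$ with a point of $X$ at each internal node, and with the two edges below each such node labeled $-1$ and $+1$. A {\it branch} is the sequence of examples $(x_1,y_1),\dots,(x_d,y_d)$ read along a path from the root to a leaf. Note that $x_t$ is determined by $y_1,\dots,y_{t-1}$. The class $\cH$ {\it shatters} the tree if every branch is labeled correctly by some member of $\cH$. The Littlestone dimension $\ldim{\cH}$ is the supremum of the depths of shattered trees \citep{Lit}.

The {\it thresholds} over $X\subseteq\R$ are the functions $h_\theta$, $\theta\in X$, where $h_\theta(x)=+1$ exactly when $x\ge\theta$. If $|X|\ge2^d$ they shatter a tree of depth $d$, by binary search: take $2^d$ thresholds, put at the root a point that half of them label $+1$, and recurse on each half.

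\subsection{Privacy}

\begin{definition}[Differential privacy]
A randomized algorithm $A$ is $(\eps,\delta)$-differentially private, or $(\eps,\delta)$-private for short, if
\[ \Pr[A(S)\in E]\le e^\eps\Pr[A(S')\in E]+\delta \]
for every event $E$ and all input sequences $S,S'$ that differ in one entry.
\end{definition}

For $\eps=1$ this inequality has the form $p\le eq+\delta$, which implies $p+\delta\le e(q+\delta)$. Iterating gives the usual {\it group privacy} bound: if $A$ is $(1,\delta)$-private and $S,S'$ differ in at most $K$ entries, then
\begin{equation}\label{eq:group}
\Pr[A(S)\in E]\le e^K\bigl(\Pr[A(S')\in E]+\delta\bigr).
\end{equation}

\subsection{Additional notation}

We write $[N]=\{1,\dots,N\}$. Logarithms are in base two, and $\log^*x$ counts how many of them it takes to bring $x$ down to at most $1$.

\begin{definition}[Interior points]
A randomized algorithm $B:[N]^k\to[N]$ finds interior points with probability $p$ if
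$\Pr[\min a\le B(a)\le\max a]\ge p$ for every $a\in[N]^k$.
\end{definition}

\section{The lower bound for thresholds}\label{sec:thresholds}

\subsection{Proof overview}

The proof has two parts. In both, we draw a random string, show an algorithm data made from the string, and measure how far along the string its output remains correct.

\paragraph{From a learner to interior points}
Here the string is a branch of a shattered tree, cut into blocks. Given numbers $a_1,\dots,a_m$, we train the learner on the blocks with these indices. Its hypothesis must do well on one of them. It is unlikely to do well on any block below all of them, where the labels are fresh coin flips. So the last block on which it does well is an interior point.

\paragraph{Interior points require many inputs}
Here the string is an element of the domain. We give an interior point algorithm the string itself and $k$ of its prefixes. The output must agree with the string along the shortest prefix. By privacy, it is unlikely to agree beyond the longest. So the first disagreement solves an interior point problem with one input fewer, over a domain of logarithmic size.

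\subsection{Proof of Theorem~\ref{thm:main}}

The two parts are the following lemmas, proved in Sections~\ref{sec:reduction} and~\ref{sec:ip}.

\begin{lemma}[Private learners find interior points]\label{lem:reduction}
Let $\ldim{\cH}\ge16N^2$, and let $A$ be a $(\frac14,\frac14)$-accurate, $(1,\delta)$-private learner for $\cH$ that uses $m$ examples. Then some $(m,6\delta)$-private algorithm $B:[N]^m\to[N]$ finds interior points with probability $\frac12$.
\end{lemma}

\begin{lemma}[Interior points are hard to find privately; after \citealp{BNSV}]\label{lem:ip}
Let $b\ge2$ be an integer, and set $N_1=b$ and $N_{k+1}=b^{N_k}$. If an $(\eps,\delta)$-private algorithm $B:[N_k]^k\to[N_k]$ finds interior points with probability $p$, then
\[ p\le k\Bigl(\frac{e^\eps}{b}+\delta\Bigr). \]
\end{lemma}

The privacy parameter $\eps=m$ in Lemma~\ref{lem:reduction} is very weak, but a large $b$ makes up for it.

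\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cH$ be any class that has a learner with the stated parameters. Take $b=16^m$ and $N=N_m$. If $\ldim{\cH}\ge16N^2$, the two lemmas give the contradiction
\[ \frac12\le m\Bigl(\frac{e^m}{16^m}+6\delta\Bigr)<\frac{m}{4^m}+\frac14\le\frac12 . \]
Hence $\ldim{\cH}<16N^2\le2^N$. Since $N_{k+1}\le N_k^{N_k}\le2^{2^{N_k}}$, each step of the recursion raises $\log^*$ by at most two, and so
\begin{equation}\label{eq:final}
\log^*\ldim{\cH}\le1+2(m-1)+\log^*(16^m)\le6m .
\end{equation}
Thresholds over $n$ points have Littlestone dimension at least $\lfloor\log n\rfloor$, so $\log^*n\le6m+2$. Over an infinite set their dimension is infinite, which contradicts $\ldim{\cH}<16N^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{sec:reduction}

\begin{proof}
Let $\ell=16N$, and fix a shattered tree of depth $N\ell$. On input $a\in[N]^m$, the algorithm $B$ does the following.
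\begin{enumerate}
\item Draw a uniformly random branch. Starting at the root, cut it into consecutive blocks $S_1,\dots,S_N$ of $\ell$ examples each.
\item Draw $m$ independent uniform pairs $(i,r)\in[m]\times[\ell]$, and for each pair take the $r$-th example of the block $S_{a_i}$. Run $A$ on these $m$ examples to obtain $h$.
\item Call $j\in[N]$ {\it good} if $L_{S_j}(h)\le\frac14$. Output the largest good $j$, or $1$ if there is none.
\end{enumerate}

\noindent{\bf The output is not too small.}
Fix the branch. The examples in Step~2 are independent draws from a distribution $D$ supported on the branch. This distribution is realizable because the tree is shattered, and
\[ L_D(h)=\frac1m\sum_{i=1}^m L_{S_{a_i}}(h). \]
With probability at least $\frac34$ this average is at most $\frac14$. In that case some $a_i$ is good, so $B(a)\ge\min a$.

\medskip\noindent{\bf The output is not too large.}
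Step~2 reads only the first $\max a$ blocks. Conditioned on these blocks and on $h$, the later labels $y_t$ of the branch are therefore still independent and uniform. Each prediction $h(x_t)$ is determined by the labels before $y_t$, so it is wrong with probability $\frac12$ whatever those labels are. Thus for $j>\max a$, the number of errors of $h$ on $S_j$ is distributed as $\mathrm{Bin}(\ell,\frac12)$, and Chebyshev's inequality gives
\[ \Pr[j\text{ is good}]\le\frac{\ell/4}{(\ell/4)^2}=\frac1{4N}. \]
Summing over $j$, we get $\Pr[B(a)>\max a]\le\frac14$. So $B$ finds interior points with probability $\frac34-\frac14=\frac12$.

\medskip\noindent{\bf Privacy.}
Let $a,a'$ differ only in entry $i$. Let $\omega$ consist of the branch and the $m$ pairs; its distribution does not depend on the input. Let $K\sim\mathrm{Bin}(m,\frac1m)$ be the number of pairs whose first coordinate is $i$. Given $\omega$, the samples built from $a$ and $a'$ differ in at most $K\le m$ entries, and Step~3 is a fixed function of $h$. By~\eqref{eq:group}, for every $E\subseteq[N]$,
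\[ \Pr[B(a)\in E\mid\omega]\le e^m\Pr[B(a')\in E\mid\omega]+e^K\delta. \]
Now average over $\omega$, using $\mathbb{E}[e^K]=\bigl(1+\frac{e-1}{m}\bigr)^m\le e^{e-1}<6$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ip}}\label{sec:ip}

\begin{proof}
Write $\eta=e^\eps/b+\delta$. We show $p\le k\eta$ by induction on $k$. For $k=1$, let $u$ be uniform in $[b]$. Then
\[ p\le\Pr[B(u)=u]\le e^\eps\Pr[B(1)=u]+\delta=\eta. \]

Now let $B$ take $k+1$ inputs. Put $N=N_k$, and identify $[N_{k+1}]$ with the strings $[b]^N$ in lexicographic order. For a string $u$ and $j\in[N]$, let $u^{<j}=(u_1,\dots,u_{j-1},1,\dots,1)\in[b]^N$. Define $B':[N]^k\to[N]$ as follows. On input $a$, draw a uniform string $u$, compute
\[ z=B(u^{<a_1},\dots,u^{<a_k},u), \]
and output the first position at which $z$ and $u$ differ, or $N$ if $z=u$. For each fixed $u$, changing one entry of $a$ changes at most one input of $B$. Hence $B'$ is $(\eps,\delta)$-private.

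\medskip\noindent{\bf The output is not too small.}
All $k+1$ inputs of $B$ agree with $u$ before position $\min a$, and so does every string that lies between two of them. Thus $B'(a)\ge\min a$ with probability at least $p$.

\medskip\noindent{\bf The output is not too large.}
Let $w=\max a$. If $B'(a)>w$ then $z_w=u_w$. Let $z'$ be the output of $B$ when its last input $u$ is replaced by $u^{<w}$. None of the inputs now depends on $u_w$, so $\Pr[z'_w=u_w]=1/b$. Applying privacy for each fixed $u$ and averaging,
\[ \Pr[B'(a)>w]\le\Pr[z_w=u_w]\le e^\eps\Pr[z'_w=u_w]+\delta=\eta. \]

So $B'$ finds interior points with probability $p-\eta$. The induction hypothesis gives $p-\eta\le k\eta$, that is, $p\le(k+1)\eta$.
\end{proof}

\section{The lower bound for general classes}\label{sec:general}

To pass from thresholds to an arbitrary class, \citet{ALMM} find thresholds inside the class using a theorem of \citet{She}. Here no further step is needed.

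\begin{proof}[Proof of Theorem~\ref{thm:ldim}]
The bound $\ldim{\cH}<16N^2$ and its consequence~\eqref{eq:final} were proved for an arbitrary class $\cH$.
\end{proof}

The argument also recovers the extension by \citet{FHMST} to partial concept classes and arbitrary label sets. In that setting the two edges below a node of the tree carry any two distinct labels. Only the binomial estimate in Lemma~\ref{lem:reduction} needs attention. Given $h$, mark at each node $x$ one edge whose label differs from $h(x)$. For $j>\max a$, the number of marked edges in the block $S_j$ is distributed as $\mathrm{Bin}(\ell,\frac12)$, and $h$ errs on each of them. So $j$ is again good with probability at most $\frac1{4N}$, and Theorem~\ref{thm:ldim} holds as stated.

\section{Conclusion}

Proper and improper private learning of thresholds are hard for the same reason: both kinds of learner find interior points. A proper learner reveals the location of its threshold, and an improper learner reveals the depth to which it can follow a binary search.

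We end with a question. \citet{HMST} adapt the Ramsey argument of \citet{ALMM} to prove a lower bound for private list learning of monotone functions. Can that bound also be obtained by a direct reduction from the interior point problem?

\end{document}
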